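# Online Newton Steps Require Nearly Quadratic Memory or Nearly $d$ Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online Newton method solves a long stream of linear systems whose matrices barely change. We ask how much it can save by remembering something about earlier systems, such as a projection metric, a sketching distribution, or a preconditioner. We allow an *arbitrary* $M$-bit summary of an earlier Hessian, followed by an *arbitrary* randomized solver that makes $T$ exact, adaptive products with the current Hessian. For every $\delta>0$, we prove that if $M\le d^{2-\delta}$ and $T\le d^{1-\delta}$, then the output is asymptotically orthogonal to the Newton direction in the Hessian inner product. The hard instances have polynomial condition number, and their two Hessians agree to any prescribed inverse-polynomial relative accuracy. Both exponents are optimal: the method must essentially store the whole Hessian or read it again at every step. For a matrix that does not change at all, we also show that no preconditioner of $d^2/\kappa$ bits improves the high-accuracy complexity of conjugate gradients by more than a constant factor, where $\kappa\le d$ is the condition number.

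## 1 Introduction

Let $f(x)=\mathbb E_\xi[F(x;\xi)]$ be a strongly convex objective on $\mathbb R^d$, observed through a stream of samples $\xi_0,\xi_1,\dots$. An online Newton method estimates the minimizer $x^\star$ by
$$x_{t+1}=x_t+\varphi_t\Delta x_t,\qquad B_t\Delta x_t=-g_t,\tag{1}$$
where $g_t=\nabla F(x_t;\xi_t)$ and $B_t$ estimates the Hessian. Its appeal for estimation and inference is robustness to ill-conditioning. Its price is one linear system per sample.

Sketched Newton methods reduce this price with a sketch-and-project solver (Gower and Richtárik, 2015; Na and Mahoney, 2025) or its accelerated version (Gower et al., 2018; Wang, Du and Na, 2026). Du, Rebrova, Dereziński and Na (2026) allowed a general projection metric $E_t$ in this solver, which they call `GAS`, and observed that a good metric lowers the cost. They also quantified the statistical efficiency lost to sketching. Wang, Ye and Na (2026) have since removed that loss by gradient averaging.

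The computational side of the trade-off remains. These methods hold a $d\times d$ matrix, and their number of inner steps grows with its condition number $\kappa$.

There is an obvious reason to hope for more. Consecutive matrices in (1) are nearly equal, so the work of finding a good metric can be spread over arbitrarily many steps. Related ideas include limited-memory preconditioners (Morales and Nocedal, 2000), recycling and deflation (Parks et al., 2006; Diouane et al., 2026), and Nyström and multilevel sketched preconditioners (Frangella et al., 2023; Dereziński, Musco and Yang, 2025). Their guarantees depend on the spectrum. Could some compact summary make Newton steps cheap for *every* Hessian?

Existing lower bounds leave this open, for **three reasons**. **(a)** Matrix-vector lower bounds (Braverman et al., 2020; Chewi et al., 2023; Dereziński, Epperly and Meyer, 2026) allow no preprocessing. They say nothing once $d$ products have been made in total. **(b)** Limiting the condition number of $E^{-1}B$ for a stored matrix $E$ is not enough, because multilevel methods use products with $B$ inside the preconditioner. **(c)** The usual way to handle preprocessing, in the spirit of Yao (1990), is to guess the summary and solve many instances. This stalls near $MT\approx d^2$, because $d/T$ solves already reveal the matrix. For $M=d^{2-\delta}$, it cannot reach much beyond $T=d^{\delta}$.

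• **Our contributions.** We answer the question in the negative. For every $\delta>0$, on instances with polynomial condition number, any nontrivial approximation of the Newton direction requires
$$M\ge d^{2-\delta}\ \text{ bits of memory}\qquad\text{or}\qquad T\ge d^{1-\delta}\ \text{ Hessian-vector products}.$$

**(a) Comparison with exact Newton.** Storing the Hessian and reading the Hessian are both optimal in the exponent. No method is polynomially better than the first in memory and the second in products (Theorem 4.1).

**(b) Comparison with sketched Newton.** The bound covers every metric, sketching distribution and momentum rule, including adaptive ones. It holds at every step of a stream (Corollary 4.4). In this access model, the quadratic budget of sketched Newton methods is essentially necessary.

**(c) Comparison with conjugate gradients.** For a fixed matrix and a small relative error $\varepsilon$, we prove $T\gtrsim\min\{\sqrt\kappa,\,d/\sqrt M\}\log(1/\varepsilon)$, up to the trivial cap $d$ (Theorem 4.5).

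We are not aware of an earlier matrix-vector lower bound for linear systems that permits arbitrary preprocessing. We borrow the conditional Wishart property from Braverman et al. (2020) and the lazy sampling of a rotation from Chewi et al. (2023). Nested constructions amplify space bounds in Abusalah et al. (2017) for function inversion and in Blanchard (2024) for feasibility problems. The latter follows the memory lower bound of Marsden et al. (2022) for nonsmooth optimization.

Those constructions use nonlinear oracles, which can withhold information about inner layers. An exact matrix-vector product touches every layer at once. The new ingredients here are a bound on how many *slow* directions a preconditioned solver can query (Proposition 3.2), and a simulation showing that only those directions reveal the next layer (Proposition 4.2).

• **Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_B^2=v^\top Bv$. Singular values $\sigma_i$ are listed in decreasing order, and $\log^+=\max\{\log,0\}$. The Wishart law $\mathcal W(n,p)$ is that of $\sum_{i\le n}a_ia_i^\top$ with independent $a_i\sim\mathcal N(0,I_p)$. The letters $c,C$ denote positive absolute constants. All dimensions are assumed larger than an absolute constant.

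## 2 Online Newton with an Arbitrary Preconditioner

We isolate one step of (1). Let $B^\circ$ be the matrix from which the preconditioner was built, and let $B$ be the current matrix. We call the symmetric matrices $(B^\circ,B)$ a **$(\kappa,\eta)$-pair** if
$$\kappa^{-1}I\preceq B^\circ\preceq I,\qquad(1-\eta)B^\circ\preceq B\preceq(1+\eta)B^\circ.$$

> **Algorithm 1: A general $(M,T)$-scheme for $B\Delta x=-g$.**
> 1. Draw a seed $\omega$ of unlimited length, independently of the input.
> 2. An *encoder* sees $(B^\circ,\omega)$ and writes a string $\theta\in\{0,1\}^M$.
> 3. A *solver* sees $(\theta,\omega,g)$. For $j=1,\dots,T$, it chooses $v_j\in\mathbb R^d$ and receives $Bv_j$ exactly.
> 4. The solver outputs $z\in\mathbb R^d$.

All maps are measurable and otherwise unrestricted. In particular, the solver has unlimited time, precision and working memory. We measure its output by the **alignment**
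$$\rho_B(z,g)=\frac{|g^\top z|}{\|z\|_B\,\|g\|_{B^{-1}}}\in[0,1],\qquad\rho_B(0,g)=0.$$
This is the absolute cosine between $z$ and $\Delta x$ in the $B$-inner product. Hence $\|z-\Delta x\|_B^2\ge(1-\rho_B^2)\|\Delta x\|_B^2$.

**Remark 2.1 (Scope).** Running `GAS` for $\tau$ steps with sketches of width $s$ uses $T=\tau s$ products. This holds for the metrics $I$ and $B$, and for any metric determined by $(\theta,\omega)$. Preconditioned Krylov methods are covered as well. There are two extreme schemes. With $M=0$ and $T=d$, one reads $B$. With $T=0$ and $M=O(d^2\log(\kappa d/\eta))$, one stores a rounded copy of $B^\circ$ and attains $\rho_B\ge1-O(\eta)$.

**Remark 2.2 (Comparison to prior works).** In exact algebra, a smooth trade-off between these extremes does exist. Take $U\in\mathbb R^{d\times k}$ and suppose that $\mathcal K=(U,BU,\dots,B^{d/k-1}U)$ is invertible. Then $B^{-1}=\mathcal K(\mathcal K^\top B\mathcal K)^{-1}\mathcal K^\top$, and $\mathcal K^\top B\mathcal K$ is block Hankel. Thus $O(dk)$ exactly stored numbers and $O(d/k)$ products solve any system with this same $B$ (Eberly et al., 2007). Theorem 4.1 shows that no such trade-off survives once memory is counted in bits and the matrix may drift slightly.

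## 3 Hard Instances and Their Guarantees

We first show that a Wishart matrix resists adaptive solvers, with a failure probability small enough to absorb all $2^M$ strings. For a matrix $R$ with $k$ independent columns, define
$$\phi(R)=2\log\det\frac{R^\top R+I}{2}-\log\det R^\top R=\sum_{i=1}^k\log\frac{(1+\sigma_i^2)^2}{4\sigma_i^2}\ \ge\ \sum_{i=1}^k\log^+\frac1{4\sigma_i^2}.\tag{2}$$

**Lemma 3.1 (Residuals stay large).** *Let $1\le k\le K\le p/4$, $p\le n\le2p$ and $K\le m\le2Kp$. Let $W$ be a fixed positive multiple of a $\mathcal W(n,p)$ matrix. Let $u_1,\dots,u_K$ be orthonormal, with $u_t$ a function of $Wu_1,\dots,Wu_{t-1}$. For a fixed $R_0\in\mathbb R^{p\times k}$ of rank $k$, set*
$$X_t=(u_1,\dots,u_t),\qquad P_t=I-WX_t(X_t^\top WX_t)^{-1}X_t^\top,\qquad R_t=P_tR_0.$$
*Then every $R_t$ has rank $k$ almost surely. With probability at least $1-e^{-m}$,*
$$\phi(R_K)\le\phi(R_0)+C\Big(\frac{K(k+n-p)}p+\sqrt{Km/p}\Big).$$

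Next we build matrices with two scales. Let $p=\lceil d/2\rceil$, and let $O$ be Haar distributed on the $d\times d$ orthogonal matrices. Independently, let $W$ have the law $\mathcal W(p,p)/(9p)$ conditioned on
$$d^{-4}I\preceq W\preceq I.\tag{3}$$
For a symmetric matrix $\Gamma$ of size $\lfloor d/2\rfloor$, put
$$\mathcal B(\Gamma)=O^\top(W\oplus\Gamma)O.$$
We write $Ov=(v^{\rm f},v^{\rm s})$ and call the two blocks the *fast* and *slow* parts of $v$.

**Proposition 3.2 (Few slow directions).** *Let $K\le d/8$ and $d\le M\le Kd$, and fix $\Gamma$ with $\|\Gamma\|\le d^{-13}$. Consider a deterministic algorithm that receives $M$ bits, depending arbitrarily on $(O,W)$, and makes $K$ products with $\mathcal B(\Gamma)$. With probability at least $1-1/d$, the span of its queries has a subspace of codimension at most*
$$r=\big\lceil C\big(K^2/d+\sqrt{KM/d}\big)\log d\big\rceil\tag{4}$$
*on which $\|v^{\rm s}\|\le d^4\|v^{\rm f}\|$.*

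Since $\Gamma$ is arbitrary, we can put another hard instance in the slow block.

**Definition 3.3 (Lifting).** Fix $\eta\in(0,1/2]$. Let $\mathcal D'$ be a law on $(\kappa',\eta')$-pairs $(G^\circ,G)$ in dimension $\lfloor d/2\rfloor$, with $\eta'\le1/2$. Put $h=\eta/(\kappa'd^{64})$. Independently draw $(G^\circ,G)$, $(O,W)$, and a $d\times d$ standard Gaussian matrix $N$ conditioned on $\|N\|\le3\sqrt d$. The *lift* of $\mathcal D'$ is the law of
$$B^\circ=\mathcal B(h^4G^\circ),\qquad B=\mathcal B(h^4G)+h^3(AN+N^\top A),\qquad\text{where }A=\mathcal B(0)+h^2I.\tag{5}$$

The term containing $N$ is the drift, which the encoder does not see. On a query with a sizable fast part it has order $h^3$, and so it hides the inner instance, which has order $h^4$. It is nevertheless a small relative perturbation.

**Lemma 3.4.** *In (5), $(1-\eta/d^2)\,\mathcal B(h^4G)\preceq B\preceq(1+\eta/d^2)\,\mathcal B(h^4G)$. Consequently, $(B^\circ,B)$ is a $(\kappa'h^{-4},\,\eta'+2\eta/d^2)$-pair.*

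## 4 Memory-Query Lower Bounds for Online Newton

### 4.1 Slowly varying Hessians

**Theorem 4.1 (Store the Hessian or read it again).** *For every $\delta\in(0,1)$ there is $d_\delta$ such that the following holds for all $d\ge d_\delta$ and $\eta\in(0,1/2]$. Let*
$$\kappa=(d^{80}/\eta)^{5^{\lceil4/\delta\rceil}}.$$
*There is a distribution on $(\kappa,\eta)$-pairs under which every $(M,T)$-scheme with $M\le d^{2-\delta}$ and $T\le d^{1-\delta}$ satisfies*
$$\mathbb E\,\rho_B(z,g)\le d^{-\delta/7},$$
*where $g\sim\mathcal N(0,I)$ is independent of the pair.*

The proof uses schemes that receive $k$ independent standard Gaussian right-hand sides and make $T$ products in total. For fixed $M$ and a law $\mathcal D$ on pairs, let $q_{\mathcal D}(k,T)$ be the supremum of $\frac1k\sum_i\mathbb E\,\rho_B(z_i,g_i)$ over such schemes. In the next two propositions, $K$, $M$ and $r$ are as in Proposition 3.2.

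**Proposition 4.2 (Removing a layer).** *If $\mathcal D$ is the lift of $\mathcal D'$ and $2T\le K$, then for every $k$,*
$$q_{\mathcal D}(k,T)\le q_{\mathcal D'}(k,16r)+C/d.$$

**Proposition 4.3 (The last layer).** *Let $\mathcal D$ be the law of $B^\circ=B=\mathcal B(d^{-16}I)$. If $k+T\le K$, then*
$$q_{\mathcal D}(k,T)\le C\sqrt{r/k}+C/d.$$

Removing a layer saves a polynomial factor in products and leaves $M$ unchanged. We spend the savings on more right-hand sides and remove another layer. After $O(1/\delta)$ rounds, the scheme solves more systems than Proposition 4.3 permits. Each layer receives fewer than $d$ queries, which avoids obstacle (c) of Section 1.

**Corollary 4.4 (Every step of a stream is hard).** *Draw $B^\circ$ as in Theorem 4.1. Consider the quadratic problem $F(x;\xi)=\frac12x^\top Hx+g^\top x$ with $\xi=(H,g)$. Here $H$ has the conditional law of $B$ given $B^\circ$, and $g\sim\mathcal N(0,I)$ is independent. The Newton system of sample $t$ at $x^\star=0$ is $H_t\Delta x=-g_t$. Suppose an algorithm carries its seed and at most $d^{2-\delta}$ bits into step $t$, and then makes at most $d^{1-\delta}$ products with $H_t$. Then its expected alignment at step $t$ is at most $d^{-\delta/7}$, however much work it did earlier.*

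Theorem 4.1 also gives a worst-case bound for the averaged Hessian $B_t=\frac1t\sum_{i<t}H_i$ used by Du et al. (2026). For $t\ge2$, take $\eta=1/(2t)$, $H_0=\dots=H_{t-2}=B^\circ$ and $H_{t-1}=B^\circ+t(B-B^\circ)$. All sampled Hessians then lie between $B^\circ/2$ and $3B^\circ/2$, and $(B_{t-1},B_t)=(B^\circ,B)$.

### 4.2 A fixed Hessian

The next bound is weaker, but it needs no drift and applies at moderate condition numbers.

**Theorem 4.5 (Preconditioning vs. conjugate gradients).** *Let $\kappa\ge C$, $0<\varepsilon\le1/(8\kappa)$ and $d\le M\le d^2/4$. Suppose that, for every $(\kappa,0)$-pair and every $g$, an $(M,T)$-scheme attains $\|z-\Delta x\|_B\le\varepsilon\|\Delta x\|_B$ with probability at least $2/3$. Then*
$$T+1\ge c\min\Big\{d,\ \min\{\sqrt\kappa,\,d/\sqrt M\}\log(1/\varepsilon)\Big\}.$$

When $M\le d^2/\kappa$, this matches unpreconditioned conjugate gradients up to a constant.

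## 5 Conclusion

No summary of $d^{2-\delta}$ bits makes the Newton systems of a general ill-conditioned stream solvable with $d^{1-\delta}$ products. Guarantees for compact preconditioners must therefore rely on structure, such as a limited number of outlying eigenvalues.

The result has three limits.

- The exponent of $\kappa$ in Theorem 4.1 is exponential in $1/\delta$, and we have not tried to optimize it.
- Its proof needs $\eta>0$, with the solver unable to query the old matrix. For $\eta=0$ we prove only Theorem 4.5.
- The bounds concern solving Newton systems. They do not exclude inference procedures that avoid these systems.

## Appendix

### A Preparation Lemmas

For an $n\times p$ standard Gaussian matrix with $n\ge p$, each of the bounds
$$\sigma_{\max}\le\sqrt n+\sqrt p+x,\qquad\sigma_{\min}\ge\sqrt n-\sqrt p-x\tag{6}$$
fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). If $n=p$, then $\mathbb P(\sigma_{\min}\le x/\sqrt p)\le Cx$ (Edelman, 1988). In particular, (3) has probability at least $1/2$.

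Call a variable $\ell\ge0$ *light* if $\mathbb P(\ell>x)\le Ce^{-cp\min\{x,x^2\}}$ for all $x>0$. A sum of boundedly many light variables is light, whatever their dependence.

**Lemma A.1.** *(a) Let $j\ge p/2$, and let $\vartheta$ be one coordinate of a uniform unit vector in $\mathbb R^j$. Then $|\log(\chi_j^2/j)|$ and $-\log(1-|\vartheta|)$ are light.*

*(b) Let $\ell_1,\dots,\ell_K$ be adapted, and each light conditionally on the past. If $K\le m\le2Kp$, then $\sum_t\ell_t\le C\sqrt{Km/p}$ with probability at least $1-e^{-m}$.*

*Proof.* (a) Chernoff's inequality bounds the two tails of $\log(\chi_j^2/j)$ by $\exp\{-\frac j2(e^{\pm x}-1\mp x)\}$. Also, $\mathbb P(|\vartheta|>u)\le(1-u^2)^{(j-1)/2}$. For $u=1-e^{-x}$ we have $1-u^2\le\min\{e^{-u^2},2e^{-x}\}$, which gives the required tail.

(b) Integrating the tail gives the conditional bound $\mathbb Ee^{\lambda\ell_t}\le Ce^{C\lambda^2/p}$ for $0\le\lambda\le cp$. Hence
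$$\mathbb P\Big(\sum_t\ell_t>x\Big)\le\exp(CK+CK\lambda^2/p-\lambda x).$$
Take $\lambda$ to be a small multiple of $\sqrt{mp/K}$, and $x$ a large multiple of $\sqrt{Km/p}$. ∎

Define $\Psi(F)=\sum_i\log^+\sigma_i(F)$. Since $e^{\Psi(F)}=\max_{j\ge0}\|\wedge^jF\|$, we have
$$\Psi(FF')\le\Psi(F)+\Psi(F').$$
Moreover, $\Psi(F^{-1})=\Psi(F)$ whenever $|\det F|=1$.

**Lemma A.2.** *Let $F(\zeta)=\sum_jF_j\zeta^j$ be a polynomial with real $K\times K$ coefficients. Suppose $\Psi(F(\zeta))\le\psi$ for all complex $|\zeta|\le1$, where $\psi\ge4$. Then $\mathbb R^K$ has a subspace of codimension at most $8\psi\log_2\psi$ on which $\|F_ju\|\le e^2\psi^{2j}\|u\|$ for all $j\ge0$.*

*Proof.* Let $m_0\in[\psi,2\psi)$ be a power of two, and put $s_m=(m/m_0)^2$. Say that a subspace has property $(m)$ if its unit vectors satisfy $s_m^j\|F_ju\|\le e^m$ for all $j$. By Cauchy's estimate, $\mathbb R^K$ has property $(m_0)$.

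Suppose a subspace has property $(m)$ with $m\ge4$. Put $s=s_m/4=s_{m/2}$, and consider the $m$ points $\zeta_l=se^{2\pi\mathrm il/m}$. At each point, at most $4\psi/m$ singular values of $F$ exceed $e^{m/4}$. Require $u$ to be orthogonal to the corresponding right singular vectors. This imposes at most $8\psi$ real constraints in total, and ensures $\|F(\zeta_l)u\|\le e^{m/4}$ for unit $u$.

Property $(m)$ gives
$$\sum_{j\ge m}s^j\|F_ju\|\le\tfrac43(e/4)^m\le1.$$
For $j<m$, the discrete Fourier transform of the values $F(\zeta_l)u$ gives $\|\sum_{i\equiv j\,(\mathrm{mod}\,m)}s^iF_iu\|\le e^{m/4}$. Together these yield $s^j\|F_ju\|\le e^{m/4}+1\le e^{m/2}$ for every $j$. This is property $(m/2)$.

After at most $\log_2\psi$ rounds we reach property $(2)$. The claim follows because $s_2\ge\psi^{-2}$. ∎

### B Proofs in Section 3

#### B.1 Proof of Lemma 3.1

Scaling $W$ does not change $P_t$, so assume $W\sim\mathcal W(n,p)$. Let $W_t=P_tW$ be the Schur complement, which is supported on $X_t^\perp$.

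We claim that, given the first $t$ answers, $W_t$ is Wishart on $X_t^\perp$ with $n-t$ degrees of freedom. Suppose this holds at time $t-1$. Observing $Wu_t$ is equivalent to observing $W_{t-1}u_t$. Bartlett's decomposition gives
$$W_{t-1}u_t=\alpha^2u_t+\alpha w,\qquad\alpha^2\sim\chi^2_{n-t+1},\quad w\sim\mathcal N(0,I_{X_t^\perp}).$$
It also shows that $\alpha$, $w$ and $W_t$ are conditionally independent, with $W_t$ having the claimed law.

The vector $P_tv$ is the unique element of $X_t^\perp$ that differs from $v$ by an element of $\operatorname{range}(WX_t)$. Therefore
$$R_t=\big(I-u_tu_t^\top-\alpha^{-1}wu_t^\top\big)R_{t-1}.\tag{7}$$
The stacked matrix $\binom{R_t}{I}$, whose Gram matrix is $R_t^\top R_t+I$, obeys the same recursion with $u_t$ and $w$ padded by zeros.

Let $\mathcal R$ be the column space of either matrix at time $t-1$. If $\mathcal R\perp u_t$, nothing changes. Otherwise, write
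$$\mathcal R=\mathcal H\oplus\operatorname{span}\big(\sqrt a\,u_t+\sqrt{1-a}\,e\big),\qquad\mathcal H=\mathcal R\cap u_t^\perp,$$
where $e$ is a unit vector orthogonal to $u_t$ and $\mathcal H$. If $a=1$, choose any such $e$ in $X_t^\perp$.

Let $Q$ be the orthogonal projector onto $\mathcal H^\perp$. The map in (7) fixes $\mathcal H$, so it multiplies the Gram determinant by
$$\varrho=\big\|\sqrt{1-a}\,e-\sqrt a\,Qw/\alpha\big\|^2.$$
We use the following fact. If a vector $y$ has cosine $\vartheta$ with $e$, then $\|\sqrt{1-a}\,e-\sqrt a\,y\|^2$ lies between $(1-|\vartheta|)\min\{1,\|y\|^2\}$ and $(1+|\vartheta|)\max\{1,\|y\|^2\}$.

• **The stacked matrix.** Since $Qe=e$, removing $Q$ can only increase $\varrho$. Thus
$$\log\varrho\le\log(1+|\vartheta|)+\log^+(\|w\|^2/\alpha^2),$$
where $\vartheta$ is the cosine between $w$ and $e$. Its absolute value is at most that of one coordinate of a uniform unit vector in $\mathbb R^{p-t}$.

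• **The matrix $R_{t-1}$.** Here $\mathcal R\subset X_{t-1}^\perp$, so $e$ and $\mathcal H$ lie in $X_t^\perp$. Hence $Qw$ is standard Gaussian in a space of dimension $p-t-k+1\ge p/2$ that contains $e$. It follows that $\varrho>0$ almost surely, which proves the rank claim. Moreover,
$$-\log\varrho\le-\log(1-|\vartheta'|)+\log^+(\alpha^2/\|Qw\|^2),$$
where $\vartheta'$ is the cosine between $Qw$ and $e$.

The degrees of freedom in each chi-square ratio differ by at most $k+n-p$. By Lemma A.1(a), $\phi(R_t)-\phi(R_{t-1})$ is therefore at most $C(k+n-p)/p$ plus a conditionally light variable. Lemma A.1(b) completes the proof. ∎

#### B.2 Proof of Proposition 3.2

Fix the $M$-bit string, and remove the conditioning on $W$. We show that the event "(3) holds and the conclusion fails" has probability at most $3e^{-M}$. A union bound over the strings, followed by conditioning on (3), then bounds the failure probability by $6(2/e)^M\le1/d$.

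We may assume that the algorithm makes exactly $K$ linearly independent queries $v_t$.

• **Step 1: Sampling the rotation lazily.** Put $a_t=Ov_t$ and $b_t=(W\oplus\Gamma)a_t$, so that the answer is $O^\top b_t$. Given $W$ and the values of $O$ revealed so far, $O$ is a Haar isometry between the orthogonal complements of the revealed domain and range.

Draw $Z\in\mathbb R^{d\times K}$ with independent $\mathcal N(0,1/p)$ entries, independently of $W$. Let $Z_1$ and $Z_2$ be its fast and slow row blocks. If $v_t$ has a component outside the revealed domain, map the direction of that component to the normalized projection of column $t$ of $Z$ off the revealed range. Generate $O^\top b_t$ in the same way, using a second independent Gaussian matrix. This produces the correct joint law, and by induction
$$a_t\in\operatorname{range}(Z)+\operatorname{span}(b_1,\dots,b_{t-1}).\tag{8}$$

Given the two Gaussian matrices, the fast parts $v_t^{\rm f}$ are adaptive queries to $W$. They are almost surely linearly independent, by the following induction. Suppose that $(Z_1,Wv_1^{\rm f},\dots,Wv_{t-1}^{\rm f})$ has full column rank. Then taking fast parts is injective on the space in (8), which contains $a_1,\dots,a_t$. So $v_1^{\rm f},\dots,v_t^{\rm f}$ are independent. The rank claim of Lemma 3.1, with $R_0=Z_1$, then gives full column rank at step $t$.

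Let $X$ and $Y$ hold the fast and slow parts of the queries. Make an upper triangular change of basis so that $X$ has orthonormal columns. By (8),
$$X=Z_1J+WXD,\qquad Y=Z_2J+\Gamma YD\tag{9}$$
for some $K\times K$ matrices $J$ and $D$, with $D$ strictly upper triangular.

• **Step 2: Bounding $J$ and $D$.** Let $z_i$ be column $i$ of $Z_1$, and let $\pi_i$ be its distance from the span of the earlier columns. Hadamard's inequality gives
$$\phi(Z_1)\le\sum_i\big(2\log^+\|z_i\|^2-\log\pi_i^2\big).$$
Each term is at most $CK/p$ plus a conditionally light variable. Apply Lemma A.1(b), then Lemma 3.1 with $n=p$, $k=K$, $m=M$ and $R_0=Z_1$, and finally (6). Outside an event of probability $3e^{-M}$,
$$\phi(R_K)\le\psi_0:=C\big(K^2/d+\sqrt{KM/d}\big),\qquad\|Z\|\le d.$$

Assume these bounds and (3). The matrix $W^{-1/2}P_KW^{1/2}$ is an orthogonal projector, so $\|P_K\|\le d^2$. Since $P_KWX=0$, equation (9) gives $P_KX=R_KJ$, that is, $J=R_K^\dagger P_KX$. By (2),
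$$\Psi\big(J/(2d^2)\big)\le\psi_0/2.$$
Equation (9) also gives $D=X^\top W^{-1}(X-Z_1J)$. Hence $\sigma_i(D)\le d^4(1+d\,\sigma_i(J))$, and
$$\Psi(D/d^8)\le\psi_0/2.$$

• **Step 3: Bounding the slow parts.** Because $D$ is nilpotent, $\det(I-\zeta d^{-9}D)=1$. For $|\zeta|\le1$, it follows that
$$\Psi\big((I-\zeta d^{-9}D)^{-1}\big)=\Psi(I-\zeta d^{-9}D)\le\sum_i\log\big(1+d^{-9}\sigma_i(D)\big)\le1+\psi_0/2.$$
Apply Lemma A.2 to the polynomial $F(\zeta)=J(I-\zeta d^{-9}D)^{-1}/(2d^2)$, with $\psi=\psi_0+4\le Cd$. We obtain a subspace of codimension at most $r$ on which
$$\|JD^ju\|\le15\,d^{2+12j}\|u\|\qquad\text{for all }j\ge0.$$
Iterating (9) gives the finite sum $Y=\sum_j\Gamma^jZ_2JD^j$. Since $\|\Gamma\|\le d^{-13}$, on this subspace
$$\|Yu\|\le30d^3\|u\|\le d^4\|Xu\|.\qquad∎$$

#### B.3 Proof of Lemma 3.4

Write $\bar B=\mathcal B(h^4G)$, and note that $I/(2\kappa')\preceq G\preceq2I$. Then $\|\bar B^{-1/2}\|\le\sqrt{2\kappa'}\,h^{-2}$. The two blocks of $\bar B^{-1/2}A$ are $W^{1/2}+h^2W^{-1/2}$ and $G^{-1/2}$, so its norm is at most $2\sqrt{\kappa'}$. Therefore
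$$\|\bar B^{-1/2}(B-\bar B)\bar B^{-1/2}\|\le2h^3\cdot2\sqrt{\kappa'}\cdot3\sqrt d\cdot\sqrt{2\kappa'}\,h^{-2}\le17\kappa'\sqrt d\,h\le\eta/d^2.$$
The second claim follows because $(B^\circ,\bar B)$ is a $(\kappa'h^{-4},\eta')$-pair. ∎

### C Proofs in Section 4

#### C.1 Proof of Proposition 4.2

Fix a scheme for $\mathcal D$. Write $\bar B=\mathcal B(h^4G)$ and $\hat G=O^\top(0\oplus G)O$. The *slow space* is $\{v:v^{\rm f}=0\}$.

• **Step 1: Alignment comes from the slow block.** Lemma 3.4 gives $\rho_B\le\rho_{\bar B}+C/d^2$. Split $g^\top z$ into its two blocks, and use $\|z\|_{\bar B}\ge d^{-2}\|z^{\rm f}\|$ for the fast one. This gives
$$\rho_{\bar B}(z,g)\le\rho_G(z^{\rm s},g^{\rm s})+\sqrt2\,d^2h^2\,\|g^{\rm f}\|/\|g^{\rm s}\|.$$
Up to an error $C/d$, it therefore suffices to bound
$$\frac1k\sum_i\mathbb E\,\rho_G(z_i^{\rm s},g_i^{\rm s}).\tag{10}$$
Removing the conditioning on $N$ changes (10) by at most $e^{-d/2}$. From now on, $N$ is standard Gaussian.

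• **Step 2: Selecting the products with $G$.** Let $V_t=\operatorname{span}(v_1,\dots,v_t)$. We maintain a subspace $\mathcal Y$ of the slow space, initially zero. Let $\Pi$ be the orthogonal projector onto the complement of $\mathcal Y$ within the slow space.

After $v_t$ is chosen, and as long as some $u\in V_t$ has $\|\Pi u\|>h^{-1/4}\|Au\|$, add $\Pi u$ to $\mathcal Y$. When this stops,
$$\|\Pi v\|\le h^{-1/4}\|Av\|\qquad\text{for all }v\in V_t.\tag{11}$$
The rule depends only on $(O,W)$ and the queries. We claim that the final dimension of $\mathcal Y$ is at most $16r$, with probability at least $1-C/d$.

Since $\bar B+h^2I=A(I+h^2\hat G)$, replacing $N$ by $(I+h^2\hat G)N$ turns $B$ into
$$B'=\bar B+h^3\big((\bar B+h^2I)N+N^\top(\bar B+h^2I)\big).$$
The Kullback–Leibler divergence between the laws of these two Gaussian matrices is at most $Cd^2h^4$. So the replacement costs at most $Cdh^2$ in total variation.

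Given $N$, the product $B'v$ can be computed from $\bar Bv$ and $\bar BNv$. Condition on $N$, $(G^\circ,G)$, the right-hand sides and the seed, all of which are independent of $(O,W)$. Proposition 3.2 then applies to these $2T\le K$ queries, whose span contains $V_T$.

Thus, with probability at least $1-C/d$ under the original $B$, the space $V_T$ has a subspace of codimension at most $r$ on which
$$\|v^{\rm s}\|\le d^4\|v^{\rm f}\|\le d^8\|Av\|\le h^{-1/8}\|Av\|.$$
On this event, the linear map $Av\mapsto v^{\rm s}$ on $AV_T$ has at most $r$ singular values above $h^{-1/8}$. All of its singular values are at most $h^{-2}$.

Let $u_1,\dots,u_m$ be the vectors that triggered the rule, scaled so that $\|Au_i\|=1$. The vectors $Au_i$ span an $m$-dimensional volume of at most one. By Gram–Schmidt, the vectors $u_i^{\rm s}$ span a volume of at least $h^{-m/4}$. Hence $h^{-m/4}\le h^{-2r}h^{-m/8}$, which gives $m\le16r$.

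• **Step 3: The drift hides the rest of $G$.** Fix everything except $N$. Write $B(N)$ for the matrix in (5). With $\Pi$ as in (11), define the surrogate
$$\tilde B(N)=B(N)-h^4\,\Pi\hat G\Pi.$$
It depends on $G$ only through the restriction of $\hat G$ to $\mathcal Y$.

By (11), there is a matrix $\Lambda$ with $\|\Lambda\|\le h^{-1/4}$ and $\Pi v=\Lambda Av$ for all $v\in V_t$. Set
$$N_0=h\,\Lambda^\top\hat G\big(\Pi-\tfrac12\Lambda A\big),\qquad\text{so that}\quad\|N_0\|_F\le4\sqrt{dh}.$$
Expanding both sides verifies the identity
$$h^3(AN_0+N_0^\top A)=h^4\big[\Pi\hat G\Pi-(\Pi-\Lambda A)^\top\hat G(\Pi-\Lambda A)\big].$$
The last term vanishes on $V_t$. Consequently,
$$B(N)v=\tilde B(N+N_0)v\qquad\text{for all }N\text{ and all }v\in V_t.\tag{12}$$

Let $\mathcal S$ be the affine set of matrices $N$ that are consistent with the first $t-1$ answers. Given these answers, $N$ is standard Gaussian conditioned on $\mathcal S$. By (12), the matrices consistent with the same answers under the surrogate form the set $\mathcal S+N_0$.

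Define the *simulated answer* as $\tilde B(N')v_t$, where $N'$ is a fresh standard Gaussian matrix conditioned on the latter set. Sampling it requires only the surrogate and the earlier answers. By (12), it equals $B(N'-N_0)v_t$.

Both $N$ and $N'-N_0$ are Gaussian on $\mathcal S$, with the same covariance and with means at distance at most $\|N_0\|_F$. So the true and simulated answers are within total variation distance $2\sqrt{dh}$, after any common history. Coupling step by step, the two full transcripts agree except with probability $2T\sqrt{dh}\le1/d$.

• **Step 4: The new scheme.** Its seed contains $\omega$, $(O,W)$, independent standard Gaussian fast parts $g_i^{\rm f}$, and the randomness used in Step 3. Given $G^\circ$, its encoder runs the old encoder on $\mathcal B(h^4G^\circ)$.

Its solver treats the given right-hand sides as the slow parts $g_i^{\rm s}$, and runs the old solver with simulated answers. It makes one product with $G$ whenever $\mathcal Y$ grows, and finally returns the vectors $z_i^{\rm s}$. If more than $16r$ products would be needed, it returns zeros instead.

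By Steps 2 and 3, its expected alignment is at least (10) minus $C/d$. Step 1 completes the proof. ∎

#### C.2 Proof of Proposition 4.3

Append the $k$ outputs to the queries, and let $V$ be their joint span. Condition on the seed and the right-hand sides, and apply Proposition 3.2. With probability at least $1-1/d$, it gives a subspace $V'\subset V$ of codimension at most $r$.

Let $V''$ be the $B$-orthogonal complement of $V'$ in $V$. Let $Q$ be the orthogonal projector onto $\{v^{\rm s}:v\in V''\}$, which has rank at most $r$.

Take $z\in V$ with $\|z\|_B=1$, and write $z=z'+z''$ accordingly. Then $\|z^{\rm f}\|\le d^2$, $\|(z')^{\rm s}\|\le d^6$ and $\|(z'')^{\rm s}\|\le d^8$. Since $\|g\|_{B^{-1}}\ge d^8\|g^{\rm s}\|$,
$$\rho_B(z,g)\le\frac{\|Qg^{\rm s}\|}{\|g^{\rm s}\|}+d^{-2}+d^{-6}\frac{\|g^{\rm f}\|}{\|g^{\rm s}\|}.$$

Let $U$ have columns $g_i^{\rm s}/\|g_i^{\rm s}\|$. The average over $i$ of the first term is at most
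$$\|QU\|_F/\sqrt k\le\sqrt{r/k}\,\|U\|,$$
even though $Q$ depends on $U$. Finally, Jensen's inequality gives $\mathbb E\|U\|\le\mathbb E\|(g_1^{\rm s},\dots,g_k^{\rm s})\|/\mathbb E\|g_1^{\rm s}\|$. This is at most $C$ by (6), because $k\le d$. ∎

#### C.3 Proof of Theorem 4.1

Let $L=\lceil4/\delta\rceil$, $d_L=d$ and $d_{j-1}=\lfloor d_j/2\rfloor$. Let $\mathcal D_0$ be the law in Proposition 4.3 in dimension $d_0$. For $1\le j\le L$, let $\mathcal D_j$ be the lift of $\mathcal D_{j-1}$ to dimension $d_j$. Throughout, $d$ is large in terms of $\delta$.

• **The instance.** By Lemma 3.4, the total drift is at most $2L\eta/d_0^2\le\eta$. With $\Upsilon=d^{64}/\eta$, the condition parameters satisfy $\kappa_0\le d^{16}$ and $\kappa_j\Upsilon\le(\kappa_{j-1}\Upsilon)^5$. Hence $\kappa_L\le(d^{80}/\eta)^{5^L}$, and $\mathcal D_L$ is supported on $(\kappa,\eta)$-pairs.

• **The parameters.** Take
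$$M=\lceil d^{2-\delta}\rceil,\qquad T_0=\lfloor d^{1-\delta/3}\rfloor,\qquad K=2T_0,\qquad\beta=\lceil d^{\delta/4}\rceil.$$
Then $K\le d_j/8$ and $d_j\le M\le Kd_j$ for every $j$. Let $r$ be the largest value of (4) over the dimensions $d_j$. Then $r\le C_\delta d^{1-2\delta/3}\log d$, so $16r\beta\le T_0$.

• **The recursion.** Abbreviate $q_j=q_{\mathcal D_j}$. Running a solver separately on $\beta$ groups of right-hand sides, with the same string, shows that
$$q_j(k,T)\le q_j(\beta k,\beta T).$$
Also, $q_j(k,T)$ is nonincreasing in $k$: a solver can add right-hand sides of its own and permute them all at random. Proposition 4.2 now gives
$$q_j(k,T_0)\le q_{j-1}(k,16r)+C_\delta/d\le q_{j-1}(\beta k,T_0)+C_\delta/d.$$
Since $\beta^L\ge d\ge T_0$, iterating this bound and applying Proposition 4.3 yields
$$q_L(1,T_0)\le q_0(T_0,T_0)+C_\delta/d\le C_\delta\,d^{-\delta/6}\sqrt{\log d}\le d^{-\delta/7}.$$
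Finally, $T_0\ge d^{1-\delta}$. ∎

#### C.4 Proof of Corollary 4.4

Given $B^\circ$, the earlier samples are independent of $(H_t,g_t)$. An encoder can therefore generate them from its seed, run the algorithm up to step $t$, and write down the bits that the algorithm keeps. Step $t$ is then an $(M,T)$-scheme, and Theorem 4.1 applies. ∎

#### C.5 Proof of Theorem 4.5

Let $n=d+\lceil12(d/\sqrt\kappa+\sqrt d)\rceil\le2d$, and draw $B^\circ=B$ from $\mathcal W(n,d)/(9d)$. By (6) with $x=4$, this is a $(\kappa,0)$-pair with probability at least $0.99$.

Let $K=\lfloor d/4\rfloor$ and $k=\lfloor K/(T+1)\rfloor$. If $k=0$, we are done. Otherwise, run the solver on the standard basis vectors $e_1,\dots,e_k$, and append its outputs to the queries. Orthonormalize and pad to $K$ queries, and set $R_0=(e_1,\dots,e_k)$, so that $\phi(R_0)=0$.

Apply Lemma 3.1 with $p=d$ and $m=M$, and take a union bound over the strings. Except with probability $(2/e)^M<0.1$,
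$$\phi(R_K)\le C\big(k+d/\sqrt\kappa+\sqrt M\big).\tag{13}$$

For each valid $B$, the expected fraction of solved systems is at least $2/3$. So at least half of them are solved with overall probability at least $0.33$.

The vector $P_Ke_i$ has the smallest $B^{-1}$-norm among the residuals $e_i+Bz$ with $z$ in the query span. Every solved system therefore has $\|P_Ke_i\|\le\varepsilon\sqrt\kappa$. A Frobenius norm bound shows that the submatrix of solved columns has at least $k/4$ singular values at most $\varepsilon\sqrt{2\kappa}$. By interlacing, so does $R_K$. Thus (2) gives
$$\phi(R_K)\ge\frac k4\log\frac1{8\kappa\varepsilon^2}\ge\frac k4\log(1/\varepsilon).$$

This bound and (13) hold together with positive probability. Since $\log(1/\varepsilon)\ge\log(8\kappa)$ is large, the term $Ck$ can be absorbed. We obtain
$$k\log(1/\varepsilon)\le C\big(d/\sqrt\kappa+\sqrt M\big).$$
Substituting $k\ge K/(2(T+1))$ proves the theorem. ∎

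## References

- Abusalah, H., Alwen, J., Cohen, B., Khilko, D., Pietrzak, K., and Reyzin, L. (2017). Beyond Hellman's time-memory trade-offs with applications to proofs of space. *ASIACRYPT*.
- Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Dereziński, M., Musco, C., and Yang, J. (2025). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*.
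- Diouane, Y., Gürol, S., Mouhtal, O., and Orban, D. (2026). Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808.
- Du, X., Rebrova, E., Dereziński, M., and Na, S. (2026). Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421.
- Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., and Villard, G. (2007). Faster inversion and other black box matrix computations using efficient block projections. *ISSAC*.
- Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.
- Frangella, Z., Tropp, J. A., and Udell, M. (2023). Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* 44.
- Gower, R. M., Hanzely, F., Richtárik, P., and Stich, S. U. (2018). Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. *NeurIPS*.
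- Gower, R. M., and Richtárik, P. (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Morales, J. L., and Nocedal, J. (2000). Automatic preconditioning by limited memory quasi-Newton updating. *SIAM J. Optim.* 10.
- Na, S., and Mahoney, M. W. (2025). Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. *JMLR* 26.
- Parks, M. L., de Sturler, E., Mackey, G., Johnson, D. D., and Maiti, S. (2006). Recycling Krylov subspaces for sequences of linear systems. *SIAM J. Sci. Comput.* 28.
- Wang, H., Du, X., and Na, S. (2026). Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436.
- Wang, H., Ye, J., and Na, S. (2026). A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671.
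- Yao, A. C.-C. (1990). Coherent functions and program checkers. *STOC*.
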